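# The Sharp Cost of Unmodeled Dynamics in System Identification from Finite Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stable linear system with $q$ inputs lies within $\ell_1$ distance $\gamma$ of a fixed, linearly parameterized set of stable rational models. Its best $\mathcal H^2$ approximation is to be estimated from $n$ samples of one experiment, started at rest, with a deterministic input of unit amplitude and output noise of level $\sigma$. Venkatesh and Dahleh gave an error bound that is linear in $\gamma$. We prove that, once $n\ge C\log^3(2+\gamma/\sigma)$, the optimal error has order $\sigma^{1/q}(\sigma+\gamma)^{1-1/q}/\sqrt n$, both for white Gaussian noise and for their set-valued noise. For one input and Gaussian noise we also show the following: 1) for model sets other than FIR sets, the optimal error is of the order of $\sigma/\sqrt n$ plus the effect of the unobserved tail of the impulse response; 2) choosing the input without knowing $n$ costs a factor of order $\sqrt{\log(2+\gamma/\sigma)}$, which cannot be avoided for infinitely many $n$; and 3) for one-pole models and $n\ge C\log^4(2+\gamma/\sigma)$, the optimal expected excess $\ell_1$ error has order $\sigma/\sqrt n$. All constants depend only on the model set.**

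## I. Introduction

A model of modest order rarely contains the system that produced the data. Venkatesh and Dahleh [1] proposed that identification should then aim at the best approximation of the system within the model set, with an error guarantee that is uniform over the residual dynamics. The residual is bounded in norm by $\gamma$, but its memory is unrestricted. Their main results bound the parametric error by $O((1+\gamma)\log n/\sqrt n)$, and the excess $\ell_1$ error by $O((1+\gamma)\log^2n/\sqrt n)$.

In these bounds the residual acts as a second source of noise. We show that a suitable experiment suppresses it much more strongly, and that the limit of this suppression is set by the number $q$ of inputs. Our main result, Theorem 2, is that the optimal error satisfies

$$\mathcal E_n\asymp\frac{\sigma^{1/q}(\sigma+\gamma)^{1-1/q}}{\sqrt n}\qquad\text{for } n\ge C\log^3(2+\gamma/\sigma).$$

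With one input, $\gamma$ disappears. With two inputs, the effective noise level is the geometric mean of $\sigma$ and $\sigma+\gamma$. The lower bound covers every deterministic input of unit amplitude and every estimator.

Three further theorems concern single-input systems. For Gaussian noise and non-FIR model sets, Theorem 1 gives the exact order for all large $n$ with no restriction on $\gamma/\sigma$. Theorem 3 treats the $\ell_1$ criterion for the one-pole models of [1, Th. 6]. The inputs in Theorems 1–3 depend on $n$, whereas the input of [1] does not. Theorem 4 therefore determines, for Gaussian noise, what one fixed input can achieve.

Sections II–IV describe the problem and earlier work. Section V gives the estimates used to design inputs. Sections VI–VIII treat the $\mathcal H^2$, Hardy–Sobolev and $\ell_1$ criteria, and Section IX treats unknown data length.

## II. Notation

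A sequence $x$ has terms $x[k]$ and transform $x(z)=\sum_kx[k]z^k$, so products denote convolutions. On the unit circle we write $z=e^{i\omega}$. The norms $\|x\|_1,\|x\|_2,\|x\|_\infty$ are taken over all terms and all matrix entries. We set $\langle x,y\rangle=\sum_kx[k]y[k]$, which equals $\frac1{2\pi}\int\bar xy\,d\omega$ when $x$ is a real sequence.

The operator $P_n$ keeps the terms with $0\le k<n$. On one-sided sequences, $(Sx)[k]=x[k+1]$. Positive constants $c,C$ depend only on the model set and may change from line to line, and $\asymp$ means equality up to such constants.

We use two classical facts.

* *Littlewood's inequality* [20]. If $s$ maps the unit disc analytically into itself, then $\|f\circ s\|_2^2\le\frac{1+|s(0)|}{1-|s(0)|}\|f\|_2^2$ for $f\in\mathcal H^2$.
* *Matrix spectral factorization* [19]. A matrix trigonometric polynomial that is positive definite on the circle equals $RR^*$ there, for a matrix polynomial $R$ invertible on the closed disc.

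## III. Preliminaries

The system $T$ is real and causal, with $p$ outputs and $q$ inputs. An *input* is a deterministic real sequence $u=(u_1,\dots,u_q)^{\mathsf T}$ that vanishes at negative times and has $\|u\|_\infty\le1$. The data are

$$y=P_n(Tu+w).$$

### A. Model Sets and Priors

Let $\mathcal M$ be a nonzero finite-dimensional space of real, stable, rational $p\times1$ systems. The model set $\mathcal G$ consists of the systems whose $q$ columns lie in $\mathcal M$. This includes the stable model sets of [1, eq. (11)], in which $A$ and $C$ are fixed and $B$ is free. The prior is

$$\mathcal I(\gamma)=\{T:\ \|T-G\|_1\le\gamma\text{ for some }G\in\mathcal G\}.$$

Let $\chi$ be the monic polynomial of least degree such that $\chi(S)$ annihilates $\mathcal M$. It is real, has degree $d\ge1$, and has its roots in the open unit disc. Let $\mathcal K$ be the $d$-dimensional space of real scalar sequences annihilated by $\chi(S)$. For $\phi\in\mathcal K$, the function

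$$\phi^\sharp(z)=\sum_{k\ge0}\phi[k]z^{-k-1}$$

is a polynomial divided by $\chi$.

### B. Noise Models

For $\sigma>0$ we consider two models.

**(G)** The entries of $w$ are independent $N(0,\sigma^2)$ variables.

**(S)** Fix $m_0\ge2$. The noise is any sequence whose components satisfy

$$\Big|\sum_{t=0}^{n-1}w_r[t]e^{if(t)}\Big|\le\sigma\sqrt n$$

for all real polynomials $f$ of degree at most $m_0$.

The noise set of [1, eq. (6)] is (S) with $\sigma=\log n$. We write $\mathbb M$ for the expectation over $w$ under (G), and for the supremum over $w$ under (S). Throughout,

$$\beta=1+\gamma/\sigma,\qquad \Lambda=1+\log\beta .$$

## IV. Problem Formulation and Discussion

Let $G(T)$ be the $\mathcal H^2$ projection of $T$ onto $\mathcal G$. Define

$$\mathcal E_n(u)=\inf_{\hat G}\ \mathbb M\sup_{T\in\mathcal I(\gamma)}\|\hat G(y)-G(T)\|_2,\qquad \mathcal E_n=\inf_u\mathcal E_n(u).$$

As in [1], the worst system is chosen separately for each noise path. Our lower bounds also hold with the supremum outside $\mathbb M$.

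### A. Earlier Error Bounds

The analysis in [1], continued by Saligrama [2], bounds the effect of the residual by $\gamma$ times the largest normalized autocorrelation sidelobe of the input. For one input and noise (G), sequences with peak sidelobe $O(\sqrt n)$ give $O((\sigma+\gamma)/\sqrt n)$ by this route; see [3] for binary sequences. This is the best bound over $\mathcal I(\gamma)$ that we have been able to extract from the literature.

Finite-sample results for one trajectory [4]–[7] control the neglected part of the impulse response through its decay, or retain a term proportional to its size. Tu *et al.* [8] avoid such a term by resetting the system between many experiments. Among recent studies of misspecified models, [9] obtains the almost-sure rate $n^{-1/2+\epsilon}$ for a fixed finite-order system, and [10] considers finite hypothesis classes with observed states. We know of no earlier result that determines the dependence of $\mathcal E_n$ on $\gamma$.

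### B. Origins of the Methods

Annihilation followed by correlation is the principle of [1]. Building a signal from some of the roots of a sparse polynomial is due to Huffman [11], and such signals were applied to FIR identification in [12]. Sweeps defined by a quadratic spectral phase [13], and staggered sweeps for several inputs [14], come from acoustic measurement.

The weights $F_j$ below are quenching functions in the sense of Carleman, Goluzin and Krylov [15]. Van der Corput estimates for powers of Blaschke factors appear in [16], and [17] uses such powers to construct annular functions. The input of Section IX is a series of that kind. The two-point argument in Lemma 2 is standard [18].

### C. Two Reductions

*Lemma 1:* Fix $u$. Suppose that for every unit vector $\phi\in\mathcal K$ and every $j\le q$ there is a real sequence $v$, supported on $[0,n)$, such that

$$|\langle v,z^ku_l\rangle-\delta_{jl}\phi[k]|\le\varepsilon\quad(k\ge0,\ l\le q),\qquad \mathbb M|\langle v,w_r\rangle|\le s\quad(r\le p).$$

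If $\varepsilon\le c$, then $\mathcal E_n(u)\le C(\varepsilon\gamma+s)$, and a linear estimator achieves this bound. We call $v$ an *instrument*.

*Proof:* Each coordinate of $G(T)$ is a finite sum of terms $\langle\phi,T_{rj}\rangle$ with $\phi\in\mathcal K$. The instruments therefore give a linear map $\mathcal L$ from data to $\mathcal G$ with

$$\|\mathcal L(Tu)-G(T)\|_2\le C\varepsilon\|T\|_1,\qquad \mathbb M\|\mathcal Lw\|_2\le Cs.$$

The map $H:G\mapsto\mathcal L(Gu)$ on $\mathcal G$ is within $C\varepsilon\le1/2$ of the identity. For $\hat G=H^{-1}\mathcal Ly$,

$$\hat G-G(T)=H^{-1}\big[\mathcal L((T-G(T))u)+\mathcal Lw\big].$$

The system $T-G(T)$ has projection zero and $\ell_1$ norm at most $C\gamma$. ∎

*Lemma 2:* For every input and either noise model, the following hold.

1. If $T\in\mathcal I(\gamma)$ and $\|P_n(Tu)\|_2\le\sigma$, then $\mathcal E_n(u)\ge\|G(T)\|_2/4$.
2. $\mathcal E_n(u)\ge c\sigma/\sqrt n$.
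3. Let $a$ be a root of $\chi$ and $X$ a complex causal $1\times q$ system. If $\|X\|_1\le A\gamma$ and $\|P_n(Xu)\|_2\le A\sigma$, then $\mathcal E_n(u)\ge c|X(a)|/A$.

*Proof:* 1) Under (S), both $\pm P_n(Tu)$ are admissible noises, by Cauchy–Schwarz. Thus $T$ and $-T$ can both produce $y=0$. Under (G), the minimum of the two data densities has integral at least $2\Pr\{N(0,1)>1\}>1/4$. In either case apply $\|\hat G-G(T)\|_2+\|\hat G+G(T)\|_2\ge2\|G(T)\|_2$.

2) Apply 1) to an element of $\mathcal G$ of norm $c\sigma/\sqrt n$.

3) Put $\chi_1=\chi/(z-a)$. By minimality, some component $g_r$ of some $g\in\mathcal M$ has $\chi_1(S)g_r\neq0$. This sequence is annihilated by $S-a$, so it is a nonzero multiple of $(a^k)$. Hence $\langle g_r,\chi_1f\rangle$ is a fixed nonzero multiple of $f(a)$. Let $T$ have row $r$ equal to $c\chi_1X/A$ and all other rows zero. Apply 1) to its real and imaginary parts. ∎

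## V. Input Design

We need inputs of bounded amplitude whose spectra have size $\sqrt n$ and are known very accurately. Two families will be used. The proofs are in the Appendix.

### A. Linear Sweeps

Put $\varphi(\omega)=\omega+\omega^2/(2\pi)$, so that $1\le\varphi'\le2$ on $[0,\pi]$. For an open interval $I\subset(0,\pi)$, let $D(x)$ be the distance from $x$ to its nearer endpoint. For a small constant $\kappa>0$, let

$$\Omega=\{x+iy:\ x\in I,\ |y|\le\kappa D(x)\}.$$

*Lemma 3:* Let $g\in C^3(\mathbb R)$ vanish outside $I$, and write $g(\omega)=\int\check g(s)e^{is\omega}ds$. For real $A\ne0$, let

$$J(t)=\int_Ig(\omega)e^{i(A\varphi(\omega)-t\omega)}d\omega .$$

(a) With the sign of $A$ in the exponent,

$$J(t)=\pi\sqrt{2/|A|}\,e^{\pm i\pi/4}\int\check g(s)e^{-i\pi(A+s-t)^2/(2A)}ds.$$

(b) $|J(t)|\le C|A|^{-1/2}\big(\sup|g|+|A|^{-1}\sup|g'''|\big)$.

(c) Suppose that $g$ extends analytically to $\Omega$, with $|g(x+iy)|\le M\exp(-c(\mu D(x))^{-1/2})$. If $|A\varphi'-t|\ge K>0$ on $I$, then $|J(t)|\le CM\exp(-c(K/\mu)^{1/3})$.

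We call $g$ the *amplitude*. By (a), $J$ is a mixture of quadratic chirps. Under (S), therefore,

$$\Big|\sum_{t=0}^{n-1}w_r[t]J(t-k)\Big|\le C\sigma\sqrt{n/|A|}\int|\check g|\qquad\text{for every }k. \tag{1}$$

### B. All-Pass Filters

*Lemma 4:* Let $B$ be a real finite Blaschke product, with $B(e^{i\omega})=e^{i\vartheta(\omega)}$. If $|\vartheta''(\omega)|\ge M\sin\omega>0$ on $(0,\pi)$, then all Fourier coefficients of $(1-z^2)B^{\pm1}$ have modulus at most $CM^{-1/2}$.

## VI. Identification in $\mathcal H^2$

### A. Single-Input Systems

Let $\rho$ be the largest modulus of a root of $\chi$, and let $\nu$ be the largest multiplicity among roots of that modulus. The case $\rho=0$ is that of FIR model sets.

***Theorem 1:*** Let $q=1$ and $\rho>0$, with noise (G). For all $n\ge C$, $\sigma>0$ and $\gamma\ge0$,

$$\mathcal E_n\asymp\frac\sigma{\sqrt n}+\gamma\,n^{\nu-1}\rho^n .$$

*Proof:* Divide $z^n$ by $\chi$:

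$$z^n=\chi Q+E,\qquad\deg E<d.$$

The polynomial $E$ is the Hermite interpolant of $z^n$ at the roots of $\chi$. By equivalence of norms, $\|E\|_1\asymp\tau:=n^{\nu-1}\rho^n$. In particular, $|Q|\le C$ on the circle.

*Step 1) Roots of $Q$.* Choose a closed disc $\mathcal D$ centered at $\rho$, inside the open unit disc, so small that

$$\operatorname{Re}\frac{\alpha(1-\alpha^2)}{(1-2\alpha x+\alpha^2)^2}\ge c\qquad(\alpha\in\mathcal D,\ -1\le x\le1). \tag{2}$$

In the open upper half of $\mathcal D$, fix $2d$ disjoint closed discs of a common radius $2\delta$, with centers of modulus $\rho$. One of them, with center $\zeta$, contains no root of $\chi E$.

If $|z-\zeta|\le\delta$, each root $\xi$ of $E$ satisfies $|z-\xi|\asymp1+|\xi|$. Hence $|E|\asymp\tau$ and $|E'/E|\le C$ on this smaller disc. For $n\ge C$, it follows that $E$ has an analytic $n$th root there with $|E^{1/n}-\rho|<\delta/2$.

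At least $cn$ of the $n$th roots of unity $\varpi$ satisfy $|\rho\varpi-\zeta|\le\delta/2$. For each of them, Rouché's theorem gives a solution of $z=\varpi E^{1/n}(z)$ in the smaller disc. These solutions are distinct roots of $Q$.

*Step 2) The input.* Let $B$ be the real Blaschke product whose zeros are these roots and their conjugates. A pair $\alpha,\bar\alpha$ contributes

$$2\operatorname{Re}\frac{1-\alpha^2}{1-2\alpha\cos\omega+\alpha^2}$$

to the derivative $\vartheta'$ of its phase. By (2), $-\vartheta''\ge cn\sin\omega$. Lemma 4 shows that $u=c_0\sqrt n\,(1-z^2)B$ is an input for a suitable constant $c_0$.

*Step 3) Annihilation.* Let $\phi\in\mathcal K$ be a unit vector. Since $1-z^2$ and $\chi$ are coprime, there is a real polynomial $f$ with $\|f\|_1\le C$ such that $f(1-z^2)/\chi-\phi^\sharp$ is a polynomial. The quotient $Q/B$ is also a polynomial. Define

$$v[t]=\frac{(fQ/B)[n-1-t]}{c_0\sqrt n},\qquad 0\le t<n.$$

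Then $\|v\|_2\le C/\sqrt n$, and $\langle v,z^ku\rangle$ is the coefficient of $z^{n-1-k}$ in

$$f(1-z^2)Q=z^n\frac{f(1-z^2)}\chi-\frac{f(1-z^2)E}\chi .$$

The first term contributes exactly $\phi[k]$. The second is bounded by $C\tau$ on the circle. Lemma 1, with $\varepsilon=C\tau$ and $s=C\sigma/\sqrt n$, gives the upper bound.

*Step 4) Lower bound.* On $\mathcal M$ we have $S^n=E(S)$. By minimality of $\chi$, the expression

$$\max\{\|P_df(S)g\|_\infty:\ g\in\mathcal M,\ \|g\|_2=1\}$$

is a norm on polynomials $f$ of degree less than $d$. Hence $|g_r[k]|\ge c\tau$ for some unit $g\in\mathcal M$, some $r$, and some $k\ge n$. The system whose only nonzero entry is $T_r[k]=\gamma$ does not affect the data, and has $\|G(T)\|_2\ge c\gamma\tau$. Apply parts 1) and 2) of Lemma 2. ∎

*Remark 1:* The first term in Theorem 1 is unavoidable even if $\gamma=0$. The second is unavoidable even with noiseless data. Thus the simultaneous presence of noise and residual costs only a constant factor.

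### B. MIMO Systems

The following is the main result. It applies to every model set of Section III-A, including FIR sets.

***Theorem 2:*** Let $q\ge1$, with noise (G) or (S). For all $\sigma>0$, $\gamma\ge0$ and $n\ge C\Lambda^3$,

$$c\,\frac{\sigma^{1/q}(\sigma+\gamma)^{1-1/q}}{\sqrt n}\le\mathcal E_n\le C\,\frac{\sigma^{1/q}(\sigma+\gamma)^{1-1/q}}{\sqrt n}.$$

In the construction, all inputs sweep all frequencies. The input that reaches a frequency first is protected there by causality from the others. Each input comes first on a share $1/q$ of the frequencies, and its instrument is concentrated on that share by an analytic weight.

*Proof:*

*Step 1) Bands and weights.* The function $\Theta(z)=\chi(z)/(z^d\chi(1/z))$ is a real Blaschke product. Since $\chi(S)\phi=0$, we have $\langle\phi,\Theta X\rangle=0$ for $\phi\in\mathcal K$ and $X\in\mathcal H^2$. Consequently,

$$\langle\phi,(f\circ\Theta)z^k\rangle=\phi[k]\qquad\text{if } f\in\mathcal H^\infty,\ f(0)=1,\ k\ge0. \tag{3}$$

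Let $E_j=\{e^{i\vartheta}:(j-1)\pi/q<|\vartheta|<j\pi/q\}$. The points at which $\Theta^{2q}=1$ include $\omega=0,\pi$ and cut $(0,\pi)$ into finitely many open intervals, called *bands*. Input $j$ *leads* on a band if $\Theta$ maps that band into $E_j$.

Let $h_j$ be the analytic function on the disc with $h_j(0)=0$ whose real part is the Poisson integral of $\mathbf 1_{E_j}-1/q$. It has real Taylor coefficients and is a linear combination of the functions $\log(1-\varpi z)$ with $\varpi^{2q}=1$. Define

$$F_j=\beta^{\,h_j\circ\Theta},\qquad W=\exp\big(1-(1-\Theta^{2q})^{-1/2}\big).$$

The product $W^2F_j$ has the form $f\circ\Theta$ required in (3). Moreover,

$$|F_j|=\begin{cases}\beta^{1-1/q}&\text{on bands where } j\text{ leads},\\ \beta^{-1/q}&\text{on the other bands}.\end{cases} \tag{4}$$

*Step 2) Inputs and instruments.* Put $N=n/(2q+2)$. On each band choose a permutation $m_1,\dots,m_q$ of $1,\dots,q$ that gives the leading input the value $1$. For a unit vector $\phi\in\mathcal K$, define on that band

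$$U_l=\sqrt N\,W\frac{F_l}{|F_l|}e^{im_lN\varphi},\qquad V_j=\frac{|F_j|}{\sqrt N}\,\overline W\phi\,e^{im_jN\varphi}.$$

Extend these functions to $(-\pi,0)$ by conjugate symmetry. They are the transforms of real two-sided sequences.

Three amplitudes will occur on each band:

$$WF_l/|F_l|,\qquad\overline W\phi,\qquad\bar\phi\,W^2F_l/|F_l|. \tag{5}$$

The Appendix verifies that each, extended by zero, is $C^3$ with $\sup|g|\le C$ and $\sup|g'''|\le C\Lambda^3$. It also verifies the hypothesis of Lemma 3(c), with $\mu=1$ and $M=C\beta^C$. The second amplitude does not depend on $\beta$, so it has $\int|\check g|\le C$.

Lemma 3(b) gives $\|U_l\|_\infty\le C_0$. Take

$$u_l=P_nU_l/C_0,\qquad v_j=C_0P_nV_j .$$

For $t\notin[0,n)$ we have $|m_lN\varphi'-t|\ge N+\operatorname{dist}(t,[0,n])$. By Lemma 3(c), the parts of $U_l$ and $V_j$ removed by $P_n$ have $\ell_2$ norm at most $C\beta^Ce^{-cN^{1/3}}$. Also $\|U_l\|_2\le C\sqrt N$ and $\|V_j\|_2\le C\beta$. Since $n\ge C\Lambda^3$, Cauchy–Schwarz gives, for every $k$,

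$$|\langle v_j,z^ku_l\rangle-\langle V_j,z^kU_l\rangle|\le C\beta^Ce^{-cN^{1/3}}\le\beta^{-1}N^{-1/2}. \tag{6}$$

*Step 3) Annihilation.* For $k\ge0$,

$$\langle V_j,z^kU_l\rangle=\frac1\pi\operatorname{Re}\sum_I\int_I|F_j|\,\bar\phi\,W^2\frac{F_l}{|F_l|}\,e^{i((m_l-m_j)N\varphi+k\omega)}d\omega ,$$

where the sum is over the bands. If $l=j$, this equals $\langle\phi,W^2F_jz^k\rangle=\phi[k]$, by (3).

Let $l\ne j$. On a band where $j$ leads, $m_l-m_j\ge1$, so the phase has derivative at least $N$. Lemma 3(c) bounds the integral by $C\beta^Ce^{-cN^{1/3}}$. On any other band, $|m_l-m_j|\ge1$, and Lemma 3(b) with (4) bounds it by $C\beta^{-1/q}N^{-1/2}$. Together with (6), this verifies the first hypothesis of Lemma 1 with

$$\varepsilon=C\beta^{-1/q}/\sqrt n .$$

*Step 4) Noise.* Under (G), use $\|v_j\|_2\le C\beta^{1-1/q}/\sqrt n$. Under (S), apply (1) on each band. In both cases we may take $s=C\sigma\beta^{1-1/q}/\sqrt n$. Since $\gamma\le\sigma\beta$, Lemma 1 gives $\mathcal E_n\le C\sigma\beta^{1-1/q}/\sqrt n$, which is the upper bound.

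*Step 5) Lower bound.* If $\gamma\le\sigma$, use part 2) of Lemma 2. Otherwise, let $u$ be any input. We may assume $u=P_nu$. Put $\lambda=n\sigma^2/\gamma^2<n$ and factor

$$uu^*+\lambda I_q=RR^*$$

on the circle, with $R$ a matrix polynomial invertible on the closed disc. Since $uu^*$ has rank at most one,

$$|\det R|^2=\lambda^{q-1}(|u|^2+\lambda).$$

The mean of the right side is at most $(q+1)\lambda^{q-1}n$. For a root $a$ of $\chi$, it follows that $|\det R(a)|^2\le C\lambda^{q-1}n$. Hence some unit row vector $x$ satisfies

$$|xR(a)^{-1}|\ge|\det R(a)|^{-1/q}\ge c\,(\gamma/\sigma)^{1-1/q}/\sqrt n .$$

The causal system $X_0=\sigma xR^{-1}$ obeys $|X_0u|^2+\lambda|X_0|^2=\sigma^2$ on the circle. Therefore $\|X_0u\|_2\le\sigma$ and $\|X_0\|_2\le\gamma/\sqrt n$. Its truncation $X=P_nX_0$ satisfies

$$\|X\|_1\le\sqrt q\,\gamma,\qquad\|P_n(Xu)\|_2\le\sigma,\qquad|X(a)|\ge\frac{c\,\sigma^{1/q}\gamma^{1-1/q}-C|a|^n\gamma}{\sqrt n}.$$

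For $n\ge C\Lambda$, the subtracted term is at most half the first. Part 3) of Lemma 2 completes the proof. ∎

*Remark 2:* For the noise set of [1], Theorem 2 replaces $(1+\gamma)\log n/\sqrt n$ by the exact order

$$(\log n)^{1/q}(\gamma+\log n)^{1-1/q}/\sqrt n.$$

The remaining logarithm is forced by that noise set. Under (G), the data length needed for accuracy $\epsilon$ has order $\sigma^{2/q}(\sigma+\gamma)^{2-2/q}/\epsilon^2$, whenever this quantity exceeds $C\Lambda^3$.

*Remark 3:* The input depends on $n$ and on the model set. For $q\ge2$ it also depends on $\gamma/\sigma$.

## VII. Hardy–Sobolev Spaces

Theorem 5 of [1] uses the norm $\|T\|_{2,1}^2=\sum_k(1+k^2)|T[k]|^2$ for the prior and for the projection.

*Corollary 1:* Suppose that the prior, the projection and the error are all defined by $\|\cdot\|_{2,1}$. Under the hypotheses of Theorem 2, its upper bound remains valid. For $q=1$ this bound, $C\sigma/\sqrt n$, is optimal up to a constant.

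*Proof:* We have $\|T\|_1\le C\|T\|_{2,1}$. The coordinates of the new projection are given by the sequences $(1+k^2)g_r[k]$ with $g\in\mathcal M$, which are annihilated by $\chi(S)^3$. Lemma 1 and Steps 1–4 of Theorem 2 do not use the minimality of $\chi$, so they apply with $\chi^3$. The lower bound $c\sigma/\sqrt n$ uses only systems in $\mathcal G$. ∎

## VIII. Identification in $\ell_1$

As in [1, Th. 6], let $p=q=1$ and $\mathcal G=\{\theta g:\theta\in\mathbb R\}$, where $g[k]=a^k$ and $0<|a|<1$. The excess error of an estimate $\hat\theta$ is

$$\operatorname{exc}(T)=\|T-\hat\theta g\|_1-\min_\theta\|T-\theta g\|_1 .$$

About $\log(n\beta)$ coefficients of $T$ affect this problem. Adding up their estimation errors would lose that factor. We avoid the loss by taking the midpoint of an interval of approximate minimizers.

*Lemma 5:* Fix $T$, $m\ge1$ and $\epsilon>0$. Let $\tilde T=P_m(T+e)$, where $\mathbb E|e[k]|^{10}\le\epsilon^{10}$ for each $k<m$. Put

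$$f(\theta)=\|P_m(T-\theta g)\|_1,\qquad\tilde f(\theta)=\|\tilde T-\theta P_mg\|_1 .$$

If $\hat\theta$ is the midpoint of the interval $\tilde I=\{\tilde f\le\min\tilde f+\epsilon\}$, then $\mathbb Ef(\hat\theta)-\min f\le C\epsilon$. The constant does not depend on $m$.

*Proof:* Primes denote right derivatives. For $\delta>0$, let

$$\eta(\delta)=2\sum_{k<m}|a|^k\,\mathbf 1\{|e[k]|>\delta|a|^k\}.$$

The $k$th corner of $f$ has slope jump $2|a|^k$ and is displaced by $e[k]/a^k$. Hence

$$\tilde f'(\theta-\delta)-\eta(\delta)\le f'(\theta)\le\tilde f'(\theta+\delta)+\eta(\delta). \tag{7}$$

With $s_k=\delta|a|^k$, the Minkowski and Markov inequalities give

$$\|\delta\eta(\delta)\|_{L^5}\le2\sum_k\min(s_k,\epsilon^2/s_k)\le C\epsilon .$$

Make a deterministic affine change of $\theta$, and rescale the values of $f$ and $\tilde f$, so that $\epsilon=1$ and $\{f\le\min f+1\}=[-1,1]$. With $\eta$ rescaled accordingly, both estimates are preserved. Set

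$$Z=1+\sup_{\delta>0}\min(\delta^{1/2},\delta^{3/2})\,\eta(\delta).$$

Since $\eta$ is nonincreasing, $Z\le1+C\sum_{j\in\mathbb Z}2^{-|j|/2}\,2^j\eta(2^j)$. Thus $\mathbb EZ^5\le C$.

By convexity, $f'\ge1/2$ to the right of $1$ and $f'\le-1/2$ to the left of $-1$. Apply (7) with $\delta=16Z^2$. For $|\theta|>1+16Z^2$, the function $\tilde f$ increases outward with slope at least $1/4$. Therefore $|\hat\theta|\le21Z^2$.

Next, $|f'|\le2$ on $[-1/2,1/2]$. Apply (7) with $\delta=1/4$ to obtain $|\tilde f'|\le10Z$ on $[-1/4,1/4]$. By convexity, $\tilde f$ is $10Z$-Lipschitz on the convex hull of this interval and a minimizer of $\tilde f$. Thus $\tilde I$ has length at least $1/(10Z)$.

It follows that $|\tilde f'|\le40Z$ within distance $1/(40Z)$ of the midpoint $\hat\theta$. A last use of (7), with $\delta=1/(40Z)$, gives $|f'(\hat\theta)|\le CZ^{5/2}$. Hence

$$f(\hat\theta)-\min f\le|f'(\hat\theta)|(1+|\hat\theta|)\le CZ^{9/2}.$$

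Take expectations. ∎

***Theorem 3:*** For the one-pole model set and $n\ge C\Lambda^4$, there are an input and estimators such that

$$\sup_{T\in\mathcal I(\gamma)}\mathbb E\operatorname{exc}(T)\le\frac{C\sigma}{\sqrt n}\quad\text{under (G)},$$

$$\sup_{T\in\mathcal I(\gamma)}\sup_w\ \operatorname{exc}(T)\le\frac{C\sigma\log\log(n\beta)}{\sqrt n}\quad\text{under (S)}.$$

For every input and estimator, both left sides are at least $c\sigma/\sqrt n$. Note that in the first bound the supremum is outside the expectation.

*Proof:* The lower bound follows from the proof of Lemma 2, part 2), since $\operatorname{exc}(T)\ge\|T-\hat\theta g\|_2$ for $T\in\mathcal G$.

*Step 1) The first coefficients.* Choose $m\asymp\log(n\beta)$ with $m\ge2$ and $|a|^m\le1/(n\beta)$. Put $N=n/4$, and on $(0,\pi)$ set

$$W_m=\exp\big(-(m(1-z^2))^{-1/2}\big),\qquad U=\sqrt N\,W_me^{iN\varphi},\qquad V=N^{-1/2}\,\overline{W_m}e^{iN\varphi}.$$

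Extend by conjugate symmetry. The Appendix shows that the amplitudes $W_m,\overline{W_m}$ are bounded by $1$, have third derivatives at most $Cm^3$, and have Fourier transforms of $L^1$ norm at most $C\log m$. They satisfy the hypothesis of Lemma 3(c) with $M=1$ and $\mu=m$.

The condition on $n$ makes $N/m^4$ larger than any prescribed constant. Thus $u=P_nU/C_0$ is an input, by Lemma 3(b). For $0\le k<m$, let $v_k=C_0P_n(z^kV)$. We have $\langle z^kV,z^sU\rangle=(W_m^2)[k-s]$. As in (6), truncation changes this number by at most

$$Cn\,e^{-c(N/m)^{1/3}}\le(n\beta)^{-2}.$$

The Taylor coefficients of $W_m^{-2}$ are nonnegative. Evaluation at $z=\sqrt{1-1/m}$ gives $\|P_mW_m^{-2}\|_1\le2e^2$. Therefore the linear map

$$\mathcal Ly=P_m\Big(W_m^{-2}\sum_{k<m}\langle v_k,y\rangle z^k\Big)$$

satisfies $\|\mathcal L(Tu)-P_mT\|_\infty\le\|T\|_1/(n\beta)$. Under (G), each term of $\mathcal Lw$ is centered Gaussian with standard deviation at most $C\sigma/\sqrt n$. Under (S), each is at most $C\sigma\log m/\sqrt n$ in modulus, by (1).

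*Step 2) Removing the size of the model.* Set

$$\theta_0=\frac{(\mathcal Ly)[0]}{(\mathcal L(gu))[0]},\qquad\tilde T=\mathcal Ly-\theta_0(\mathcal L(gu)-P_mg).$$

Write $T=\theta g+\Delta$ with $\|\Delta\|_1\le\gamma$. Then $|\theta_0-\theta|\le C(\gamma+|(\mathcal Lw)[0]|)$, and

$$\tilde T-P_mT=\mathcal L(\Delta u)-P_m\Delta+\mathcal Lw-(\theta_0-\theta)(\mathcal L(gu)-P_mg).$$

Lemma 5 applies with $\epsilon=C\sigma/\sqrt n$ under (G). Under (S), it applies to each noise path with $\epsilon=C\sigma\log m/\sqrt n$.

*Step 3) The tail.* The function $\|T-\theta g\|_1-f(\theta)$ is $C/(n\beta)$-Lipschitz. Let $\theta^*$ minimize $\|T-\theta g\|_1$. Since $|\theta-T[0]|\le f(\theta)$ for every $\theta$, and $f(\theta^*)\le\gamma$,

$$|\hat\theta-\theta^*|\le2\gamma+f(\hat\theta)-\min f .$$

Hence $\operatorname{exc}(T)\le C(f(\hat\theta)-\min f)+C\sigma/n$, and the theorem follows. ∎

## IX. Identification in Practice: Unknown Data Length

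An experiment may be stopped at a time that was not planned. Put

$$b(z)=\frac{z-1/2}{1-z/2},\qquad\Phi(\zeta)=\sum_{s\ge0}10^s\zeta^{100^s},\qquad u^\star=c_0(1-z^2)\,\Phi(b(z)),$$

where $c_0$ is a small absolute constant. This sequence depends on none of $n,\gamma,\sigma,\mathcal G$.

***Theorem 4:*** Let $q=1$, with noise (G). The sequence $u^\star$ is an input, and

$$\mathcal E_n(u^\star)\le C\sigma\sqrt{\Lambda/n}\qquad\text{for all }n\ge C\Lambda.$$

Conversely, for every $\sigma>0$, $\gamma\ge0$ and every fixed input $u$,

$$\limsup_{n\to\infty}\sqrt n\,\mathcal E_n(u)\ge c\,\sigma\sqrt\Lambda .$$

*Proof:*

*Step 1) Amplitude.* The phase of $b$ has derivative $3/(5-4\cos\omega)$. By Lemma 4,

$$\|(1-z^2)b^M\|_\infty\le C|M|^{-1/2}\qquad(M\in\mathbb Z,\ M\ne0), \tag{8}$$

where, as always, the norm is that of the coefficient sequence. For $M>0$, Cauchy's estimates on $|z|=1/2$ and $|z|=3/2$ give

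$$|b^M[t]|\le\min\{2^t(4/5)^M,\ (2/3)^t4^M\}.$$

This is at most $0.96^M$ unless $t/4<M<4t$. For a given coefficient of $u^\star$, apply (8) to the at most two exceptional terms of $\Phi$, and this exponential bound to the others. The result is $\|u^\star\|_\infty\le1$ for small $c_0$.

*Step 2) An approximate inverse.* Let $N=100^j$, $r=e^{-1/N}$ and $L\ge2$. Define

$$X(\zeta)=1-\frac{\Phi(\zeta)}{\sqrt N\zeta^N}=-\sum_{s\ne j}10^{s-j}\zeta^{100^s-N},\qquad\Psi=\frac{1+X+\dots+X^{L-1}}{\sqrt N\zeta^N}.$$

Then $\Psi\Phi=1-X^L$. In the submultiplicative norm $\|X\|_{(r)}=\sum_M|X[M]|r^M$,

$$\|X\|_{(r)}\le e/9+e\sum_{s\ge1}10^se^{-100^s}<1/3 .$$

In particular, $|\Psi|\le C/\sqrt N$ on $|\zeta|=r$. We claim that

$$\sum_{M<0}|X^L[M]|\,|M|^{-1/2}\le C2^{-L}N^{-1/2}. \tag{9}$$

Since $r^M\ge1$ for $M<0$, the terms with $|M|>N/2$ contribute at most $C3^{-L}N^{-1/2}$.

Now let $100^{h-1}/2<-M\le100^h/2$, where $1\le h\le j$. Consider a product of $L$ terms of $X$ with total exponent $M$. The sum of the numbers $100^s$ over its factors with $s<h$ is congruent to $M$ modulo $100^h$, and so is at least $100^h/2$. There are therefore at least two such factors.

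The part of $X$ with $s<h$ has norm at most $10^{h-j}$. This range of $M$ thus contributes at most $CL^23^{-L}100^{h-j}10^{-h}$. Summing over $h$ proves (9).

*Step 3) Instruments.* Fix $r_0<1$ larger than $|b(a)|$ for every root $a$ of $\chi$. For $N\ge C$ we have $r\ge r_0$. On $\mathcal K$ we have $\|b(S)^M\|\le Cr_0^M$ for $M\ge0$. Hence

$$H=\sum_{M\ge0}X^L[M]\,b(S)^M$$

has norm at most $C3^{-L}\le1/2$ once $L\ge L_0$. Given a unit vector $\phi\in\mathcal K$, let $\psi=(I-H)^{-1}(I-S^2)^{-1}\phi\in\mathcal K$. Define the real sequence

$$v[t]=\frac1{2\pi ic_0}\oint_{|b|=r}\psi^\sharp(z)\Psi(b(z))z^t\,dz,\qquad t\ge0.$$

Then

$$\langle v,z^ku^\star\rangle=\frac1{2\pi i}\oint_{|b|=r}\psi^\sharp\,(1-z^2)\,(1-X(b)^L)\,z^k\,dz .$$

The nonnegative powers of $b$ contribute exactly $\phi[k]$, by the choice of $\psi$. For each negative power, move the contour to the unit circle and use (8) with $\|\psi\|_1\le C$. By (9), these powers contribute at most $C2^{-L}N^{-1/2}$ in total.

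By Littlewood's inequality, $\oint_{|b|=r}|f|\,|dz|\le C\|f\|_2$ for $f\in\mathcal H^2$. Duality gives $\|v\|_2\le C/\sqrt N$.

The function $\zeta^{LN}\Psi(\zeta)$ is analytic in the disc. Shrinking the contour to $|b|=r_0$ and using the maximum principle gives $|v[t]|\le Cr_0^{-LN}\rho_0^t$, where $\rho_0=\max_{|b|=r_0}|z|<1$. Thus $\|v-P_nv\|_1\le C\rho_0^{n/2}$ if $LN\le c_1n$, for a small constant $c_1$.

Take $L=L_0+\lceil\log_2\beta\rceil$ and the largest $j$ with $LN\le c_1n$, so that $N\asymp n/\Lambda$. For $n\ge C\Lambda$, Lemma 1 applies to $P_nv$ with $\varepsilon=C\beta^{-1}\sqrt{\Lambda/n}$ and $s=C\sigma\sqrt{\Lambda/n}$. This proves the upper bound.

*Step 4) A determinant inequality.* By part 2) of Lemma 2, we may assume $\beta\ge2$. Let $a$ be a root of $\chi$, let $b_a=(z-a)/(1-\bar az)$, and put $\tilde u=u\circ b_a^{-1}$.

For $1/2\le r<1$, the map $b_a^{-1}$ sends the disc of radius $r$ into the disc of radius $r'=(r+|a|)/(1+r|a|)$. Littlewood's inequality, applied to $u(r'z)$, gives

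$$\sum_k|\tilde u[k]|^2r^{2k}\le\frac C{1-r}. \tag{10}$$

Let $\Gamma$ be the $m\times m$ lower triangular Toeplitz matrix of $\tilde u$. Put $D_m(\lambda)=\det(\Gamma^*\Gamma+\lambda I)$ and $D_0=1$. By the Schur complement formula,

$$J_m(\lambda):=\frac{D_m(\lambda)}{D_{m-1}(\lambda)}=\min_{\deg Y<m,\ Y(0)=1}\Big(\|P_m(\tilde uY)\|_2^2+\lambda\|Y\|_2^2\Big).$$

By the Cauchy–Binet formula,

$$D_m(\lambda)=\sum_{|A|=|B|}\lambda^{m-|A|}|\det\Gamma_{A,B}|^2,$$

where $A$ and $B$ are sets of rows and columns. Replacing $\tilde u[k]$ by $r^k\tilde u[k]$ multiplies this minor by $r^{\Sigma A-\Sigma B}$, where $\Sigma$ denotes the sum of the indices. Passing to complements shows that $\Sigma A-\Sigma B\le m(m-|A|)$. Thus $D_m(\lambda)$ is at most the corresponding determinant for the new sequence, evaluated at $\lambda r^{-2m}$. Hadamard's inequality and (10) give

$$D_m(\lambda)\le\Big(\frac C{1-r}+\lambda r^{-2m}\Big)^m .$$

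For $m\ge\Lambda$, take $\lambda=m/\beta^2$ and $r=e^{-\Lambda/(2m)}$. Since $J_k$ increases with $\lambda$ and $\Lambda\le\beta$,

$$\prod_{k=1}^mJ_k(k/\beta^2)\le D_m(m/\beta^2)\le(C_1m/\Lambda)^m .$$

All factors are positive and $m!\ge(m/e)^m$. Hence $J_k(k/\beta^2)\le3C_1k/\Lambda$ for infinitely many $k$.

*Step 5) Lower bound.* For such a $k$, the minimizing polynomial satisfies

$$Y(0)=1,\qquad\|Y\|_2\le C\beta/\sqrt\Lambda,\qquad\|P_k(\tilde uY)\|_2\le C\sqrt{k/\Lambda}.$$

Put $X_0=Y\circ b_a$. Then $X_0(a)=1$, $\|X_0\|_2\le C\beta/\sqrt\Lambda$, and

$$uX_0=(P_k(\tilde uY))\circ b_a+\sum_{s\ge k}(\tilde uY)[s]\,b_a^s .$$

The first term has $\mathcal H^2$ norm at most $C\sqrt{k/\Lambda}$. By (10), $|(\tilde uY)[s]|\le C\beta\sqrt s$, so the second term is at most $C\beta e^{-ck}$ on $|z|=1/2$. Let $n=\lfloor c_2k\rfloor$ with $c_2$ small. By Cauchy's estimate, the first $n$ coefficients of the second term have $\ell_2$ norm tending to zero as $k\to\infty$.

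For large such $k$, the system $X=\sigma\sqrt{\Lambda/n}\,P_nX_0$ therefore satisfies

$$\|X\|_1\le C\sigma\beta\le C\gamma,\qquad\|P_n(Xu)\|_2\le C\sigma,\qquad|X(a)|\ge\tfrac12\sigma\sqrt{\Lambda/n}.$$

Apply part 3) of Lemma 2. ∎

## X. Conclusion

For a fixed, stable, linearly parameterized model set and $n\ge C\Lambda^3$, we have found the exact order of the $\mathcal H^2$ identification error in $n$, $\sigma$ and $\gamma$. Relative to the case without a residual, the error grows by the factor $(1+\gamma/\sigma)^{1-1/q}$. For one input and Gaussian noise, an unplanned data length costs a factor of order $\sqrt\Lambda$.

Several questions remain open. We have not tracked the dependence of the constants on the model order or on $p$ and $q$. The cost of unknown data length is not determined for $q\ge2$ or for noise (S). The $\ell_1$ result covers one-pole models only, and under (S) its two bounds differ by a factor $\log\log(n\beta)$.

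## Appendix

*Proof of Lemma 3:* Since $g$ is $C^3$ with compact support, Plancherel's theorem and Cauchy–Schwarz give

$$\int(1+s^2)|\check g(s)|\,ds\le C\sup|g'''|.$$

(a) Insert the Fourier representation of $g$ and a factor $e^{-\delta\omega^2}$. Evaluate the Gaussian integral over $\omega$, and let $\delta\downarrow0$ by dominated convergence.

(b) In (a), expand the square and replace $e^{-i\pi s^2/(2A)}$ by $1$. The resulting integral is a unimodular multiple of $g(\pi(t-A)/A)$. The error in the integral is at most $C|A|^{-1}\int s^2|\check g|$.

(c) At $\omega=x+iy$, the phase has imaginary part $y(A\varphi'(x)-t)$. Move the path to the upper or lower edge of $\Omega$, whichever makes this positive. There the integrand has modulus at most

$$M\exp\big(-c(\mu D)^{-1/2}-\kappa KD\big)\le M\exp\big(-c(K/\mu)^{1/3}\big).\qquad∎$$

*Proof of Lemma 4:* The coefficient of $z^t$ is

$$\frac1\pi\operatorname{Re}\int_0^\pi(1-e^{2i\omega})e^{if(\omega)}d\omega,\qquad f=\pm\vartheta-t\omega.$$

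The derivative $f'$ is monotone. On the interval where $|f'|\le\sqrt M$, the integral is at most

$$\int2\sin\omega\,d\omega\le\frac2M\int|f''|\,d\omega\le4M^{-1/2}.$$

On each of the at most two remaining intervals, $1/f'$ is monotone and bounded by $M^{-1/2}$. Integration by parts bounds their contribution by $CM^{-1/2}$. ∎

*Verification for the amplitudes (5):* Fix a band $I$. As a function of $\omega$, $\Theta$ is analytic near the real axis, and its phase has positive derivative. Let $f$ be $1-\Theta^{2q}$, or $1-\varpi\Theta$ with $\varpi^{2q}=1$. Then $f$ has no zero in $I$ and at most simple zeros at the endpoints. Hence, uniformly for small $\kappa$,

$$|(\log f)^{(k)}|\le CD^{-k}\quad\text{on }\Omega,\qquad k=1,2,3.$$

In particular, $\log f$ changes by at most $C\kappa$ along each vertical segment of $\Omega$.

For $f=1-\Theta^{2q}$ we have $|f|\asymp D$ and $|\arg f|\le\pi/2$ on $I$. For small $\kappa$ it follows that $|f|\asymp D$ and $|\arg f|\le3\pi/4$ on $\Omega$. Thus $\operatorname{Re}f^{-1/2}\ge cD^{-1/2}$, and

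$$|W^{(k)}|\le CD^{-3k/2}e^{-cD^{-1/2}}\quad\text{on }\Omega,\qquad0\le k\le3.$$

On $I$, the unimodular function $F_l/|F_l|$ is a constant multiple of $\beta^{h_l\circ\Theta}$, and $h_l\circ\Theta$ is a linear combination of the logarithms above. Its $k$th derivative on $I$ is therefore at most $C(\Lambda/D)^k$, and it extends to $\Omega$ with modulus at most $\beta^C$.

The function $\phi$ is analytic and bounded in a fixed strip. Conjugates extend by $\omega\mapsto\overline{g(\bar\omega)}$. The product rule gives all the stated bounds, and shows that the first three derivatives vanish at the endpoints. ∎

*Verification for $W_m$:* Apply the same argument to $f=1-e^{2i\omega}$ on $(0,\pi)$. With $x=(mD)^{-1/2}$, it gives $|W_m|\le e^{-cx}$ on $\Omega$, and

$$|W_m^{(k)}|\le C(x+x^k)D^{-k}e^{-cx}\le Cm^k,\qquad k=1,2,3,$$

because $D^{-1}=mx^2$. The substitution $D\mapsto x$ gives $\int|W_m'|\le C$, and hence $\int|W_m'|^2\le Cm$.

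For the amplitude $g=W_m\mathbf 1_{(0,\pi)}$, the first bound gives $|\check g(s)|\le C\min(1,1/|s|)$. The second, with Plancherel's theorem and Cauchy–Schwarz, gives $\int_{|s|>m}|\check g|\le C$. Therefore $\int|\check g|\le C\log m$. ∎
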